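# SHARP EFFICIENCY BOUNDS FOR SCANNING SENSOR SCHEDULES WITH A LIMITED NUMBER OF SWITCHINGS

Claude

*Autonomous unpublished manuscript*

Plans for estimating $m$ parameters of a distributed parameter system are usually computed as fractional weights on sensor nodes. If the experiment cannot be repeated, the weights must be imitated by switching between nodes. We determine how much information this costs, assuming white noise and instantaneous switching at freely chosen times. Let $r$ sensors, which may share a node, switch at most $q-1$ times each, and let $\gamma=m/(rq)<1$. For every system and every time-constant design with a nonsingular information matrix, the geometric mean, the harmonic mean and the minimum of the relative eigenvalues of the information matrix can be made at least $e^{-1}(1-\gamma)^{1-1/\gamma}$, $1-\gamma$ and $(1-\sqrt\gamma)^2$, respectively, by one schedule for each. These are the values given by the Marchenko–Pastur law, and none can be improved as $m\to\infty$ with $\gamma$ fixed. For a design with $K$ stages, $K-1$ further switchings per sensor suffice. The bounds are existence results and do not depend on the dynamics or on the numbers of nodes and outputs. We also give an explicit algorithm with larger constants. For one sensor, it uses $S+O(m/\varepsilon)$ switchings to reach D-efficiency $1-\varepsilon$ relative to the best schedule with $S$ switchings on a given time grid.

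**Keywords:** sensor network, distributed parameter system, experimental design, sensor scheduling, stable polynomials.

## 1. Introduction

The accuracy with which a distributed parameter system (DPS) can be identified depends on where and when it is observed. In a scanning network only a few nodes are active at a time, and the active set may change during the experiment. Selecting it is a discrete problem, which is commonly replaced by a convex one (Uciński, 2004; Patan, 2012). Patan and Kowalów (2018) divide the horizon into stages, assign a weight to each node in each stage, and propose a gossip scheme for optimizing the weights. They interpret a weight as a proportion of replicated measurements.

A pollution episode, however, happens once. A weight of $0.3$ must then be realized by using the node for part of the time, and the information obtained depends on which part is chosen. Rapid switching reproduces the weights in the limit, but switching is costly. The value of the convex approach therefore depends on how few switchings suffice.

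Several lines of work are related to this question. Periodic switching (Le Ny *et al.*, 2011) and sum-up rounding (Sager *et al.*, 2012) converge as the time step tends to zero, with errors that depend on the data. For two nodes, the theorem of Stromquist and Woodall (1985) reproduces an information matrix exactly, using a number of cuts of order $m^2$. Siami *et al.* (2021) apply spectral sparsification (Batson *et al.*, 2012) to discrete-time schedules, limiting the number of activations rather than the number of changes.

The closest results concern static experiments. There, $n$ replicated rank-one observations are known to achieve essentially the efficiencies in the abstract with $\gamma=m/n$ (Singh and Xie, 2020; Nikolov *et al.*, 2022; Lau *et al.*, 2025). Their rounding schemes treat all $n$ observations as interchangeable. In scanning, different parts of the horizon carry different information, of arbitrary rank, and a sensor can use each part only once.

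We show that the same limits nevertheless hold for every time-varying system, and that they are asymptotically exact. In this worst-case sense, one sensor with $n$ dwell intervals is worth as much as $n$ stationary sensors. To the best of our knowledge, no such result was available for scanning observations.

The main new step is the choice of switching times. We attach a mixed characteristic polynomial (Marcus *et al.*, 2015) to every partition of the horizon. A fixed-point argument then gives a partition whose intervals all have the same share in this polynomial. For that partition, two identities and one elementary inequality yield the Marchenko–Pastur bound.

Section 2 formulates the problem, and Section 3 states the efficiency bounds. An explicit algorithm is given in Section 4. Section 5 presents systems for which the bounds are attained, and Section 6 lists open questions. The proofs are in the Appendix.

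**Notation.** The sets $\mathbb S^m_+$ and $\mathbb S^m_{++}$ consist of the symmetric non-negative and positive definite $m\times m$ matrices, $\succeq$ is the Loewner order, and $I$ is the identity matrix. The probability simplex in $\mathbb R^n$ is $\mathbb P_n$. For a polynomial $F$ of a symmetric matrix, $\partial_BF$ is its derivative in the direction $B$.

## 2. Scanning schedules for identification of DPSs

Let $y(x,t;\theta)$, $t\in T=[0,t_f]$, be the state of a DPS with an unknown parameter $\theta\in\mathbb R^m$. It can be observed at nodes $x^1,\dots,x^N$. The measurement noise is Gaussian, white, normalized and independent between sensors. A sensor at node $j$ then contributes to the average Fisher information matrix (FIM) at the rate

$$A_j(t)=\frac1{t_f}G^{\mathsf T}(x^j,t)G(x^j,t),\qquad G=\frac{\partial y}{\partial\theta}\Big|_{\theta=\theta^0},$$

where $\theta^0$ is a prior estimate. We use only the fact that the functions $A_j:T\to\mathbb S^m_+$ are integrable.

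A *continuous design* $\xi$ consists of stages $T_k=[t_{k-1},t_k]$, with $0=t_0<\dots<t_K=t_f$, and weights $p_k\in\mathbb P_N$. For an interval $J\subset T$, put

$$B(J)=\sum_{k=1}^K\sum_{j=1}^Np_{kj}\int_{J\cap T_k}A_j(t)\,\mathrm dt .$$

The FIM of the design is $M(\xi)=B(T)$, and it is assumed to be nonsingular. The *variation* of the design is

$$V(\xi)=\frac12\sum_{k=1}^{K-1}\|p_{k+1}-p_k\|_1 .$$

An *exact schedule* for $r$ sensors is a family $\sigma$ of piecewise constant functions $\sigma_1,\dots,\sigma_r:T\to\{1,\dots,N\}$. Their jumps are the *switchings*, which may occur at any time. Several sensors may use the same node. The FIM per sensor is

$$M(\sigma)=\frac1r\sum_{l=1}^r\int_TA_{\sigma_l(t)}(t)\,\mathrm dt .$$

Let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of $M(\xi)^{-1}M(\sigma)$. We measure the quality of $\sigma$ by

$$e_D=\Big(\prod_i\lambda_i\Big)^{1/m},\qquad e_H=\frac{m}{\sum_i\lambda_i^{-1}},\qquad e_{\min}=\min_i\lambda_i ,$$

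with $e_H=0$ if $M(\sigma)$ is singular. These quantities do not depend on the parametrization, and $e_{\min}\le e_H\le e_D$. The first is the D-efficiency. The second is the reciprocal of the mean inflation of variance. The third is the largest $c$ with $M(\sigma)\succeq cM(\xi)$, so it bounds the efficiency for all monotone, positively homogeneous criteria at once.

**Problem 1.** Determine the values of $e_D$, $e_H$ and $e_{\min}$ that can be guaranteed for every system with a given number of switchings.

The switching times must be adapted to the system. If they are fixed beforehand, all the information may lie between two of them. A single sensor then sees only one node, whose FIM may be singular.

## 3. Efficiency of exact schedules

We divide $T$ into $q$ consecutive intervals, called *windows*, which need not be related to the stages. Within a window, only one linear inequality will have to be satisfied.

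**Lemma 1.** *Let $J$ be a window, and let $V_J$ be the part of $V(\xi)$ due to the stage boundaries interior to $J$. For every linear functional $\Lambda$ on symmetric matrices there is a one-sensor schedule $\sigma$ on $J$ such that*

$$\Lambda\Big(\int_JA_{\sigma(t)}(t)\,\mathrm dt\Big)\ge\Lambda(B(J)).$$

*It switches only at stage boundaries, and at most $\lceil V_J\rceil+1$ times.*

*Proof.* See Appendix. ∎

Including the ends of the windows, a sensor scheduled by Lemma 1 switches at most

$$\nu_q(\xi)=\min\{K+q-2,\ V(\xi)+3q\}\tag{1}$$

times. For a time-constant design, $K=1$ and $\nu_q(\xi)=q-1$.

**Theorem 1.** *Let $\xi$ be a continuous design, and let $r,q\ge1$, $n=rq$ and $\gamma=m/n$. Each of the following statements holds for some exact schedule of $r$ sensors with at most $\nu_q(\xi)$ switchings per sensor.*

*(i) If $\gamma\le1$, then, with $0^0=1$,*

$$e_D\ge\Big(\frac{n!}{(n-m)!\,n^m}\Big)^{1/m}\ge e^{-1}(1-\gamma)^{1-1/\gamma}.$$

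*(ii) If $\gamma<1$, then $e_H\ge1-\gamma$.*

*(iii) If $\gamma<1$, then $e_{\min}\ge(1-\sqrt\gamma)^2$.*

*(iv) If $\gamma<1/2$ and $W\in\mathbb S^m_{++}$ is given, then*

$$\operatorname{trace}\big[WM(\sigma)^{-1}\big]\le\frac{1-\gamma}{1-2\gamma}\operatorname{trace}\big[WM(\xi)^{-1}\big].$$

*Proof.* See Appendix. ∎

Parts (i) and (iv) use windows carrying equal amounts of information. Parts (ii) and (iii) use the fixed-point partition, through the following result.

**Proposition 1.** *Reparametrize so that $M(\xi)=I$. For $n=rq$ and $h>0$, put*

$$\ell(h)=\frac{n}{n+h}-\frac mh .$$

*There is an exact schedule of $r$ sensors, with at most $\nu_q(\xi)$ switchings per sensor, such that $M(\sigma)\succ\ell(h)I$ and*

$$\operatorname{trace}\big[(M(\sigma)-\ell(h)I)^{-1}\big]\le h .$$

*Proof.* See Appendix. ∎

**Remark 1.** The case $K=q=1$ is the static problem. For rank-one observations, the results cited in Section 1 give the same bound in (i), marginally better bounds in (ii) and (iii), and a better bound in (iv). Our contribution is that replications can be exchanged for switchings.

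**Remark 2.** The example of Patan and Kowalów (2018) has $m=K=3$. Taking $r=1$ and $q=21$ in (i) shows that one sensor with 22 switchings retains 95% D-efficiency per sensor, whatever the wind field and the number of nodes.

**Remark 3.** If sensors may not share a node, let $j$ index the admissible sets of simultaneously active nodes and take $r=1$. The results then bound the number of instants at which the active set changes.

## 4. Distributed algorithm

**4.1. Construction of the schedule.** The proof of Theorem 1 does not provide an efficient procedure. Algorithm 1 is an explicit alternative for one sensor, based on the lower barrier of Batson *et al.* (2012). It sweeps once through the horizon and keeps a discounted estimate of the information still to come. Mode H controls $e_H$, and hence $e_D$. Mode U controls $e_{\min}$.

**Algorithm 1.** Conversion of weights into a schedule, for $M(\xi)=I$ and $0<\varepsilon\le1/2$.

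1. Set $t=0$ and $Y=0$. In mode U, set $\eta=\varepsilon/2$ and $\ell=1-\varepsilon$. In mode H, let $\eta$ be the largest power of $1/2$ not exceeding $\varepsilon$, and fix $\ell=0$ and $h=m/(1-\eta)$.
2. Set $X=Y+(1-\eta)B([t,t_f])-\ell I$.
3. In mode H, if $\operatorname{trace}X^{-1}\le h(1-2\eta)/(1-\eta)$, double $\eta$ and return to Step 2.
4. For $t'>t$, write $B=B([t,t'])$, $\tilde X=X-(1-\eta)B$ and $b=\operatorname{trace}(\tilde X^{-1}B)$. Choose the first $t'$ at which $b=\eta/2$, or $t'=t_f$ if there is none.
5. Put $a=\operatorname{trace}(\tilde X^{-2}B)$ and $\kappa=a/(1+b)$. Schedule $[t,t']$ by Lemma 1 with
$$\Lambda(Z)=\operatorname{trace}(\tilde X^{-2}Z)-\kappa\operatorname{trace}(\tilde X^{-1}Z).$$
6. Add the resulting information matrix to $Y$ and set $t=t'$. If $t<t_f$, return to Step 2.

**Theorem 2.** *In mode H, Algorithm 1 uses $q\le25m/\varepsilon$ windows and gives $e_D\ge e_H\ge1-\varepsilon$. In mode U, it uses $q\le12m/\varepsilon^2$ windows and gives $e_{\min}\ge1-\varepsilon$. In both modes the schedule has at most $\nu_q(\xi)$ switchings.*

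*Proof.* See Appendix. ∎

**4.2. Communication between the nodes.** Step 4 is a monotone scalar equation involving sums of local matrices. In Step 5, each node evaluates $\Lambda$ on its own information in each stage of the window. The best schedule with at most $\lceil V_J\rceil+1$ switchings is then found by dynamic programming over the stage, the node and the number of switchings used. The nodes are coupled only through sums and maxima, which can be computed along a spanning tree. Theorem 2 assumes that these are computed exactly.

**4.3. Scheduling under a switching budget.** The second term in (1) does not depend on $K$, so the stages may form an arbitrarily fine grid. Consider the convex problem of maximizing a concave criterion $\Psi[M(\xi)]$ subject to $V(\xi)\le S$. Relaxations of such switching constraints are studied by Buchheim *et al.* (2022).

**Corollary 1.** *Let $\Psi$ be concave, Loewner-monotone and positively homogeneous of degree one. Let $\xi^\star$ solve the above problem, with $M(\xi^\star)$ nonsingular. Let $\Psi_S$ be the best value attained by one sensor switching at most $S$ times on the grid. Applied to $\xi^\star$, mode U gives $\Psi[M(\sigma)]\ge(1-\varepsilon)\Psi_S$ with at most $S+36m/\varepsilon^2$ switchings. For $\Psi=\det^{1/m}$, mode H gives the same inequality with at most $S+75m/\varepsilon$ switchings.*

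*Proof.* A schedule with at most $S$ switchings on the grid is a design with $V\le S$. Hence $\Psi[M(\xi^\star)]\ge\Psi_S$, and Theorem 2 and (1) apply. ∎

The schedule produced may also switch between grid points.

## 5. Worst-case example

Let $\psi_1,\dots,\psi_m$ be smooth functions with compact support in a domain $\Omega$. Consider the heat equation

$$\frac{\partial y}{\partial t}=\Delta y-\sum_i\theta_i\Delta\psi_i,\qquad y(\cdot,0)=\sum_i\theta_i\psi_i,$$

with zero Dirichlet data. Its solution is $y=\sum_i\theta_i\psi_i$. Thus $A_j=g_jg_j^{\mathsf T}/t_f$, where the vectors $g_j=(\psi_i(x^j))_{i=1}^m$ can be prescribed arbitrarily.

**Theorem 3.** *Let $m\to\infty$ and $m/(rq)\to\gamma\in(0,1)$. There are systems of this form with $N=m^2$ nodes, and time-constant designs with $\|M(\xi)-I\|\to0$, for which*

$$\sup_\sigma e_D\to e^{-1}(1-\gamma)^{1-1/\gamma},\qquad\sup_\sigma e_H\to1-\gamma,\qquad\sup_\sigma e_{\min}\to(1-\sqrt\gamma)^2 .$$

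*The suprema are over all exact schedules of $r$ sensors with at most $q-1$ switchings each.*

*Proof.* See Appendix. ∎

This solves Problem 1 for time-constant designs and large $m$. Letting first $m\to\infty$ and then $\varepsilon\to0$, the product $rq$ needed for efficiency $1-\varepsilon$ is asymptotic to

$$\frac{m}{2\varepsilon}\ \text{ for }e_D,\qquad\frac m\varepsilon\ \text{ for }e_H,\qquad\frac{4m}{\varepsilon^2}\ \text{ for }e_{\min}.$$

In particular, the orders in Theorem 2 are optimal in this regime. Taking $W=I$ shows that the loss in Theorem 1(iv) is optimal to first order in $\gamma$. Related gap examples for static designs appear in the work of Nikolov *et al.* (2022).

## 6. Concluding remarks

A continuous design can be carried out in a single experiment with a loss controlled only by the ratio of the number of parameters to the number of dwell intervals. For three parametrization-free measures, the worst-case loss is asymptotically that of the Marchenko–Pastur law.

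Several questions remain. We do not know whether one schedule can attain all three limits, or whether an efficient algorithm can attain the sharp constants. The exact constant for a general weight $W$ is also open. Minimum dwell times, transit times and correlated noise are not covered.

## Appendix

### A1. Proof of Lemma 1

Consider the finitely many schedules on $J$ that switch only at stage boundaries. Write $\nu(\sigma)$ for the number of switchings and $L(\sigma)$ for the value of $\Lambda$.

Join the weights of consecutive stages by maximal couplings. The resulting Markov chain is a random schedule with $\mathrm E\,\nu=V_J$ and $\mathrm E\,L=\Lambda(B(J))$. Now maximize $\mathrm E\,L$ over all distributions with $\mathrm E\,\nu\le V_J$. A basic optimal solution of this linear program uses at most two schedules. Hence there are $\sigma,\sigma'$ and $w\in[0,1]$ with $\nu(\sigma)\le\nu(\sigma')$ and

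$$(1-w)\nu(\sigma)+w\nu(\sigma')\le V_J,\qquad(1-w)L(\sigma)+wL(\sigma')\ge\Lambda(B(J)).$$

If $L(\sigma)\ge L(\sigma')$ or $\nu(\sigma)=\nu(\sigma')$, one of the two schedules suffices. Otherwise put $d=\nu(\sigma')-\nu(\sigma)\ge1$.

The running difference between the switching counts of $\sigma'$ and $\sigma$ changes by at most one at a time. Cut $J$ at the first times at which it equals $1,\dots,d-1$. At each cut, $\sigma'$ switches and $\sigma$ does not. Assign that switching to the preceding block. In each of the $d$ blocks, $\sigma'$ then has exactly one more switching than $\sigma$.

Follow $\sigma'$ on $u=\lceil wd\rceil$ cyclically consecutive blocks, and $\sigma$ elsewhere. (Crew *et al.* (2019) use a similar cyclic averaging.) The mean value of $L$ over the $d$ rotations is

$$L(\sigma)+\frac ud\big(L(\sigma')-L(\sigma)\big)\ge\Lambda(B(J)),$$

so some rotation satisfies the required inequality.

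A passage from $\sigma'$ to $\sigma$ creates no switching beyond the one already counted. There is at most one passage from $\sigma$ to $\sigma'$. The total is therefore at most $\nu(\sigma)+u+1\le\lceil V_J\rceil+1$. ∎

### A2. Proofs of Proposition 1 and Theorem 1

A real polynomial is *stable* if it is identically zero or has no zero with all variables in the open upper half-plane. We use the following known facts.

**(F1)** For symmetric $Y$ and $C_i\succeq0$, the polynomial $\det(Y+\sum_iu_iC_i)$ is stable. Its coefficients are non-negative if $Y\succeq0$. Stability is preserved by products, by $\partial/\partial u_i$, by $1+a\,\partial/\partial u_i$ with $a$ real, and by fixing a variable at a real value. A non-zero stable polynomial of one variable has only real roots (Wagner, 2011; Marcus *et al.*, 2015).

**(F2)** If $\deg g=\deg f-1$ and every non-zero real combination of $f$ and $g$ has only real roots, then the roots of $g$ weakly interlace those of $f$. This is Obreschkoff's theorem (see Wagner, 2011).

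**(F3)** Let $f$ be stable and homogeneous of degree $n$ in $n$ variables, with non-negative coefficients. If $f(u)\ge1$ for all positive $u$ with $\prod_iu_i=1$, then the coefficient of $u_1\cdots u_n$ is at least $n!/n^n$ (Gurvits, 2008).

**(F4)** If $f$ is stable and positive on $u+\mathbb R^n_+$, then each function $f^{-1}\partial f/\partial u_i$ is non-increasing and convex in each variable on that set (Marcus *et al.*, 2015, Section 5).

**(F5)** Let $U_1,\dots,U_q$ be closed subsets of $\mathbb P_q$. Suppose that every $\tau\in\mathbb P_q$ belongs to some $U_i$ with $\tau_i>0$. Then the sets have a common point (Knaster *et al.*, 1929). Su (1999) describes related uses of this principle for dividing an interval.

We reparametrize so that $M(\xi)=I$. Given windows $J_1,\dots,J_q$, let $B_1,\dots,B_n$ list the matrices $B(J_i)/r$, each repeated $r$ times. They sum to $I$. For $C\succ0$, define

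$$P(z)=\Big[\prod_{i=1}^n(1+\partial_{B_i})\det\Big](zC).\tag{A1}$$

By (F1), $P$ has degree $m$, non-negative coefficients and only real roots.

Call a univariate polynomial $f$ *$(z_0,h)$-good* if its leading coefficient is positive, all its roots are real and smaller than $z_0$, and $f'(z_0)\le hf(z_0)$. The last condition says that $\sum_\rho(z_0-\rho)^{-1}\le h$, where $\rho$ runs over the roots. Suppose that $g$ has a positive leading coefficient, has degree one less than a good polynomial, and interlaces it. Comparing these sums shows that $g$ is also good.

The next lemma is a variant of the method of interlacing families. Passage from mixed characteristic polynomials to matrices of higher rank was established for the largest root by Cohen (2016) and Brändén (2018).

**Lemma A1.** *Each of the following holds for some schedule with at most $\nu_q(\xi)$ switchings per sensor.*

*(a) $\det M(\sigma)\ge P(0)$.*

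*(b) If $P$ is $(z_0,h)$-good, then $z_0C+M(\sigma)\succ0$ and $\operatorname{trace}[C(z_0C+M(\sigma))^{-1}]\le h$.*

*Proof.* The argument does not use $\sum_iB_i=I$, so after a congruence we may assume that $C=I$. Each index $k$ corresponds to one sensor and one window. We schedule these in turn by Lemma 1, obtaining contributions $Z_1,\dots,Z_n$ to $M(\sigma)$. Put

$$Y_k=Z_1+\dots+Z_k,\qquad F_k=\prod_{i>k}(1+\partial_{B_i})\det,\qquad P_k(z)=F_k(Y_k+zI).$$

Then $P_0=P$ and $P_n(z)=\det(M(\sigma)+zI)$. Every $P_k$ is monic and has only real roots.

Fix $k$. For $Z\succeq0$, let

$$g_l(z)=(\partial_Z^lF_k)(Y_{k-1}+zI),\qquad Q_Z=g_0+g_1 .$$

The polynomial $Q_Z$ is affine in $Z$, and $Q_{B_k}=P_{k-1}$. If we choose $Z_k=Z$, Taylor's formula gives

$$P_k=Q_Z+\sum_{l\ge2}\frac{g_l}{l!}.\tag{A2}$$

For (a), choose $Z$ with $Q_Z(0)\ge Q_{B_k}(0)$. Since $g_l(0)\ge0$ by (F1), we get $P_k(0)\ge P_{k-1}(0)$, as required.

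For (b), assume that $P_{k-1}$ is good. We first record some interlacing relations. If $l>\operatorname{rank}Z$, then $g_l=0$. Otherwise $g_l$ has degree $m-l$ and a positive leading coefficient. Apply (F1) to $F_k(Y_{k-1}+zI+uZ)$. It shows that every non-zero real combination of $g_l$ and $g_{l+1}$ has only real roots. By (F2), each non-zero $g_{l+1}$ interlaces $g_l$, and a non-zero $g_1$ also interlaces $Q_Z$.

Write $\rho_1(f)\ge\rho_2(f)\ge\cdots$ for the roots of $f$. Interlacing gives

$$\frac{g_1(z)}{g_0(z)}=\sum_i\frac{v_i^2}{z-\rho_i(g_0)}$$

for some real vector $v$. Thus $Q_Z$ is the characteristic polynomial of $\operatorname{diag}(\rho_i(g_0))-vv^{\mathsf T}$. Eigenvalue interlacing for rank-one perturbations, applied to both $Z$ and $B_k$, yields

$$\rho_{i+1}(Q_Z)\le\rho_{i+1}(g_0)\le\rho_i(Q_{B_k}),\qquad1\le i<m.\tag{A3}$$

By Lemma 1 we can choose $Z$ so that

$$hQ_Z(z_0)-Q_Z'(z_0)\ge hQ_{B_k}(z_0)-Q_{B_k}'(z_0)\ge0.\tag{A4}$$

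Factor $Q_Z(z)=(z-\rho_1)R(z)$, where $\rho_1=\rho_1(Q_Z)$. By (A3), the roots of $R$ are smaller than $z_0$, and $R'(z_0)/R(z_0)<h$. Inequality (A4) becomes

$$(z_0-\rho_1)\big(hR(z_0)-R'(z_0)\big)\ge R(z_0)>0 .$$

Hence $\rho_1<z_0$, and $Q_Z$ is good.

By interlacing, every non-zero $g_l$ with $l\ge1$ is then good. Formula (A2) shows that $P_k>0$ on $[z_0,\infty)$ and that $P_k'(z_0)\le hP_k(z_0)$. So $P_k$ is good. For $k=n$ this is (b). ∎

We now choose the windows.

**Lemma A2.** *For every $h>0$ there are $q$ windows, possibly degenerate, for which the polynomial (A1) with $C=I$ is $(-\ell(h),h)$-good.*

*Proof.* Parametrize the partitions by $\tau\in\mathbb P_q$, with $J_i$ of length $\tau_it_f$. The matrices $B_i$, and hence the roots $\rho_1,\dots,\rho_m\le0$ of $P$, depend continuously on $\tau$. Let $z=z(\tau)$ be the unique point to the right of all the roots at which

$$\frac{P'(z)}{P(z)}=\sum_k\frac1{z-\rho_k}=h .$$

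This point is also continuous in $\tau$. For $i=1,\dots,n$, define

$$f_i(u)=\Big[\prod_{l\ne i}(1+\partial_{B_l})\det\Big](zI+uB_i),\qquad\alpha_i=\frac{f_i'(0)}{P(z)} .$$

Then $f_i(0)+f_i'(0)=P(z)$. The *shares* $\alpha_i$ are continuous in $\tau$. They agree for the $r$ copies of a window, and they vanish for a window of length zero.

Expand the product in (A1). A term containing $d$ derivatives is a multiple of $z^{m-d}$, and it occurs $d$ times in $\sum_if_i'(0)$. Therefore $\sum_if_i'(0)=mP(z)-zP'(z)$, that is,

$$\sum_{i=1}^n\alpha_i=m-zh=\sum_k\frac{-\rho_k}{z-\rho_k}\ge0.\tag{A5}$$

Moreover, $\sum_i\partial_{B_i}=\partial_I$, which gives a second identity:

$$h=\sum_{i=1}^n\frac{f_i'(0)+f_i''(0)}{P(z)}.\tag{A6}$$

Let $U_i$ be the closed set of partitions in which window $J_i$ has the largest share. Windows of length zero have share zero, and the sum of the shares is non-negative. So the largest share is always attained by a window of positive length. By (F5), there is a partition in which all the shares have a common value $\alpha$.

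We claim that $\alpha\ge h/(n+h)$. This is clear if $\alpha\ge1$. If $\alpha<1$, then $f_i(0)=(1-\alpha)P(z)>0$. Since $f_i$ has only real roots, $f_i(0)f_i''(0)\le f_i'(0)^2$. Substituting in (A6), we obtain

$$h\le n\Big(\alpha+\frac{\alpha^2}{1-\alpha}\Big)=\frac{n\alpha}{1-\alpha},$$

which proves the claim. Finally, (A5) gives

$$z=\frac{m-n\alpha}{h}\le\frac mh-\frac n{n+h}=-\ell(h).$$

As $P'/P$ decreases to the right of the roots, $P$ is $(-\ell(h),h)$-good. ∎

Lemmas A1(b) and A2 prove Proposition 1. We turn to Theorem 1.

*Parts (ii) and (iii).* For $h=m/(1-\gamma)$ we have $\ell(h)=0$, which gives (ii). For $h=n\sqrt\gamma/(1-\sqrt\gamma)$ we have $\ell(h)=(1-\sqrt\gamma)^2$, which gives (iii).

*Part (i).* By continuity, we can choose the windows so that $\operatorname{trace}B_i=\gamma$ for every $i$. Let $f(u)=\det(\sum_iu_iB_i)$. Its coefficients are non-negative, so $\log f$ is convex in the variables $\log u_i$. At $u=(1,\dots,1)$, this function vanishes and all its partial derivatives equal $\gamma$. Hence $f(u)\ge\prod_iu_i^\gamma$ for positive $u$.

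Following Friedland and Gurvits (2008), apply (F3) to $f(u)(\sum_iu_i/n)^{n-m}$. The sum of the coefficients of the square-free monomials of $f$ is $P(0)$. The coefficient of $u_1\cdots u_n$ in the product is therefore $(n-m)!\,n^{m-n}P(0)$, and

$$P(0)\ge\frac{n!}{(n-m)!\,n^m}.$$

Lemma A1(a) gives the first inequality in (i). The second follows from

$$\frac1m\sum_{i=0}^{m-1}\log\Big(1-\frac in\Big)\ge\frac1\gamma\int_0^\gamma\log(1-u)\,\mathrm du .$$

*Part (iv).* Use the same windows. Let $C$ be the weight matrix after reparametrization, so that $\operatorname{trace}C$ is the original $\operatorname{trace}[WM(\xi)^{-1}]$. Put $c=(1-2\gamma)/(1-\gamma)$ and

$$f_0=\det\Big(zC+\sum_iu_iB_i\Big),\qquad f_k=\Big(f_{k-1}+\frac{\partial f_{k-1}}{\partial u_k}\Big)\Big|_{u_k=0}.$$

These polynomials are stable and have non-negative coefficients, and $f_n=P$.

We use the barrier method of Marcus *et al.* (2015). We show by induction that, at the point $z=0$, $u_{k+1}=\dots=u_n=c$,

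$$f_k>0,\qquad\frac{\partial\log f_k}{\partial u_i}\le\frac\gamma c\quad(i>k),\qquad\frac{\partial\log f_k}{\partial z}\le\frac{\operatorname{trace}C}c .$$

This holds for $k=0$. For the inductive step, regard $f_{k-1}$ as a polynomial in $u_k$ with roots $-\omega_l\le0$. By hypothesis, $\sum_lc/(c+\omega_l)\le\gamma$, so $\omega_l\ge(1-\gamma)(c+\omega_l)$. Thus $f_{k-1}>0$ at $u_k=0$, and its logarithmic derivative there satisfies

$$\beta=\sum_l\frac1{\omega_l}\le\frac{\gamma}{c(1-\gamma)} .$$

By the choice of $c$, this means that $1/(1+\beta)\ge c$.

Let $\phi(u_k)$ be the logarithmic derivative of $f_{k-1}$ with respect to any other variable. By (F4), the corresponding derivative of $f_k$ is

$$\phi(0)+\frac{\phi'(0)}{1+\beta}\le\phi(0)+c\phi'(0)\le\phi(c).$$

This completes the induction. Hence $P$ is $(0,\operatorname{trace}C/c)$-good, and Lemma A1(b) proves (iv). ∎

### A3. Proof of Theorem 2

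Suppose that $X\succ0$ at Step 4. As $t'$ increases, $b$ is continuous and non-decreasing, and it tends to infinity if $\tilde X$ approaches a singular matrix. So the step is well defined, with $\tilde X\succ0$ and $b\le\eta/2$.

Let $Z$ be the matrix chosen in Step 5. The new value of $X$ is $\tilde X+Z\succ0$. Since $\Lambda(B)=\kappa$, we have

$$\operatorname{trace}(\tilde X^{-2}Z)\ge\kappa\big(1+\operatorname{trace}(\tilde X^{-1}Z)\big).$$

For $U\succeq0$, the inequality $(I+U)^{-1}\preceq I-U/(1+\operatorname{trace}U)$ holds. Applying it to $U=\tilde X^{-1/2}Z\tilde X^{-1/2}$ gives

$$\operatorname{trace}(\tilde X+Z)^{-1}\le\operatorname{trace}\tilde X^{-1}-\kappa .$$

By convexity, $\operatorname{trace}\tilde X^{-1}\le\operatorname{trace}X^{-1}+(1-\eta)a$. Also $\kappa\ge(1-\eta/2)a$. Each window therefore decreases $\operatorname{trace}X^{-1}$ by at least $\eta a/2$.

Consider $q'$ consecutive windows with the same $\eta$, all having $b=\eta/2$, over which the total decrease is at most $D$. The Cauchy–Schwarz inequality gives $b^2\le a\operatorname{trace}B$ in each window. The traces of the matrices $B$ sum to at most $m$. Hence

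$$\frac{q'\eta}2\le\sqrt{\frac{2Dm}{\eta}}.\tag{A7}$$

In mode U, initially $X=\eta I$, so we may take $D=m/\eta$. Then $q'\le8\sqrt2\,m/\varepsilon^2$. Including the last window, $q\le12m/\varepsilon^2$. At termination, $X=M(\sigma)-(1-\varepsilon)I\succ0$.

In mode H, initially $\operatorname{trace}X^{-1}=h\le2m$. Doubling $\eta$ replaces $X$ by a matrix that is at least $(1-2\eta)(1-\eta)^{-1}X$. The test in Step 3 therefore preserves $\operatorname{trace}X^{-1}\le h$. The test fails when $\eta=1/2$, so $\eta$ never exceeds $1/2$.

For a fixed $\eta$, the total decrease over all windows except the last is less than $h\eta/(1-\eta)\le4m\eta$. By (A7), at most $4\sqrt2\,m/\eta+1\le6.2m/\eta$ windows use this value. The values of $\eta$ double, starting above $\varepsilon/2$, so $q\le25m/\varepsilon$. At termination, $\operatorname{trace}M(\sigma)^{-1}\le h\le m/(1-\varepsilon)$.

In both modes, the number of switchings is bounded by (1). ∎

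### A4. Proof of Theorem 3

Theorem 1 gives the lower bounds. For the upper bounds, let $g_1,\dots,g_N$ be independent standard Gaussian vectors in $\mathbb R^m$, with $N=m^2$, and let $\xi$ be uniform. By standard Gaussian estimates, in probability,

$$\|M(\xi)-I\|\to0,\qquad\max_j\|g_j\|^2/m\to1.\tag{A8}$$

Let $\mu$ be the Marchenko–Pastur law with ratio $\gamma$. It is the limiting spectral distribution of $n^{-1}\sum_{j\le n}g_jg_j^{\mathsf T}$, where $n=rq$. Its support is $[(1-\sqrt\gamma)^2,(1+\sqrt\gamma)^2]$, its mean is one, and (Bai and Silverstein, 2010)

$$\int\lambda^{-1}\,\mathrm d\mu=\frac1{1-\gamma},\qquad\int\log\lambda\,\mathrm d\mu=-1-\frac{1-\gamma}\gamma\log(1-\gamma).\tag{A9}$$

An admissible schedule visits at most $n$ nodes. Thus $M(\sigma)=\sum_{j\in E}w_jg_jg_j^{\mathsf T}$ with $|E|=n$ and $w\in\mathbb P_n$. Fix $a>0$, let $\varphi_a(\lambda)=\min\{\lambda,a\}$, and put

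$$H(E,w)=\frac1m\operatorname{trace}\varphi_a\Big(\sum_{j\in E}w_jg_jg_j^{\mathsf T}\Big).$$

We bound $H$ uniformly in $(E,w)$.

Delete the weights exceeding $n^{-1/2}$, of which there are at most $\sqrt n$. Round the others up to multiples of $n^{-2}$. The resulting vector $\tilde w$ has sum at most $1+1/n$ and entries at most $2n^{-1/2}$. By eigenvalue interlacing and monotonicity,

$$H(E,w)\le H(E,\tilde w)+\frac{a\sqrt n}m .$$

There are only $\exp(O(m\log m))$ possible pairs $(E,\tilde w)$.

The function $H$ is concave and non-decreasing in the weights, and its expectation is symmetric in them. So $\mathrm E\,H(E,\tilde w)$ is at most its value for equal weights with sum $1+1/n$. That value tends to $\int\varphi_a\,\mathrm d\mu$.

The function $s\mapsto\varphi_a(s^2)$ is $2\sqrt a$-Lipschitz, and the vector of singular values of a matrix is $1$-Lipschitz in the Frobenius norm. Hence $H(E,\tilde w)$ is a Lipschitz function of the Gaussian entries, with squared constant at most $8a/(m\sqrt n)$. By Gaussian concentration, it exceeds its mean by $\delta$ with probability at most

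$$\exp\big(-\delta^2m\sqrt n/(16a)\big).$$

A union bound shows that $\sup_{E,w}H\le\int\varphi_a\,\mathrm d\mu+\delta$ with probability tending to one.

By a diagonal argument, we can fix realizations satisfying (A8) and these bounds for all rational $a,\delta>0$ and all sufficiently large $m$. By (A8), passing to the relative eigenvalues $\lambda_i$ changes each eigenvalue by a factor $1+o(1)$. Consequently,

$$\limsup_{m\to\infty}\ \sup_\sigma\frac1m\sum_if(\lambda_i)\le\int f\,\mathrm d\mu\tag{A10}$$

holds for $f=\varphi_a$ with rational $a$, and for every $a>0$ by continuity. It also holds for $f(\lambda)=\lambda$, by (A8). Taking non-negative combinations and adding constants extends it to all concave, non-decreasing, piecewise linear functions with finitely many pieces.

Each of $\log\lambda$ and $-1/\lambda$ is bounded above by a minimum of finitely many tangents that approximates it uniformly on the support of $\mu$. So (A10) holds for these two functions, and (A9) gives the upper bounds for $e_D$ and $e_H$.

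Finally, if $a>(1-\sqrt\gamma)^2$, then $\int\varphi_a\,\mathrm d\mu<a$. For large $m$, (A10) then forces $e_{\min}<a$ for every admissible schedule. ∎
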